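# A Sharp Step-Size Criterion for Average Cost POMDP Approximation of Smooth Nondegenerate Diffusions with Partial Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Demirci, Pradhan and Yüksel left open whether time discretization yields near optimal policies for partially observed diffusions under the average cost criterion. We study this question for bounded coefficients, controlled drift and uniformly nondegenerate noise, with no stability or ergodicity assumption on the state or the filter. Let $h(t)$ be the step size at time $t$, assumed nonincreasing. (i) For smooth data, every $\delta$-optimal policy of the Euler–Maruyama partially observable Markov decision process (POMDP) is optimal for the diffusion up to $\delta+Ch(0)+C(\int_0^\infty h(t)^2dt)^{1/2}$. (ii) Square integrability cannot be weakened. Whenever it fails, there is a smooth model in which every sampled policy has average cost $1$, even after refining the mesh by any fixed factor, while the optimal cost from suitable initial states is arbitrarily close to $0$. In particular, constant steps fail in general. (iii) For Lipschitz data, the loss is at most $\delta+C(h(0)+\int_0^\infty h(t)dt)^{1/2}$. (iv) Up to an arbitrarily small error, both bounds extend to models that are finite at each stage.

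## 1. Introduction

A controller for a partially observed diffusion is usually designed on a discrete-time model and then run on sampled measurements. Over a bounded horizon, a small step makes the resulting error small. Under the average cost criterion, the errors have unlimited time to accumulate.

The continuous-time theory used here goes back to Fleming and Pardoux [5]. Convergence of discrete-time approximations on a finite horizon is proved, without a rate, by Li, Tan and Tang [15] and by Pradhan and Yüksel [19]. The closest work is that of Demirci, Pradhan and Yüksel [4]. They show that policies designed for the Euler–Maruyama POMDP, and for its quantizations, are asymptotically optimal for finite horizon and discounted costs. One step of their argument has an $O(\sqrt h)$ bound, with a constant that grows at least exponentially in the horizon. They state the average cost case as an open problem [4, Remark 1].

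Under full information, Markov chain approximations are treated in [12], and rates for piecewise constant policies in [7, 10]. The average cost results of [20] assume a Lyapunov condition, and those of [3] for discrete-time POMDPs assume contraction of the filter. Without control, Euler schemes with decreasing steps approximate invariant measures under mean reversion [13, 17]. Relative entropy bounds of order $h^2$ for the marginals of uncontrolled schemes appear in [14, 16], and first order approximations of the filter in [18].

### Contributions

1. **Near optimality without stability.** For bounded smooth data and nondegenerate noise, the loss on a mesh with nonincreasing steps $h_k$ is at most $C(h_0+(\sum_kh_k^3)^{1/2})$. For Lipschitz data, as in [4], it is at most $C(h_0+\sum_kh_k^2)^{1/2}$. The constant depends on neither the horizon nor the initial law (Theorem 1 and Corollary 1).

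2. **A matching obstruction.** If $\sum_k h_k^3=\infty$, there is a smooth nondegenerate model for which no sampled policy is near optimal, however it is designed (Theorem 2).

3. **A necessary and sufficient condition.** Let $p$ be nonincreasing. Steps $h\,p(t)$ give near optimal policies as $h\to0$ for every model in the smooth class exactly when $p\in L^2(0,\infty)$ (Corollary 2). For $p(t)=(1+t)^{-a}$, the condition is $a>1/2$.

The weak error per unit time is of order $h(t)$, which suggests the condition $\int h<\infty$. We show that these errors add in squares, as in Kakutani's theorem on product measures [8].

The proof telescopes along the backward equation, following Talay and Tubaro [21]. Each local error is bounded by conditional variances, and these variances have bounded sum over all time. The latter bound adapts Bernstein's method of weighted squared derivatives and the reverse Poincaré inequality (see [2]). The Lipschitz case uses a controlled coupling paid for by Girsanov's theorem, as in [11].

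Section 2 gives the model and Section 3 the main results. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats quantization.

## 2. Continuous Time Model and Its Discretization

The state $X_t\in\mathbb R^d$ and the observation $Y_t\in\mathbb R^M$ satisfy
$$dX_t=b(X_t,U_t)\,dt+\sigma(X_t)\,dW_t,\qquad dY_t=g(X_t)\,dt+dB_t. \tag{1}$$
Here $Y_0=0$, the law of $X_0$ is arbitrary, and $W,B$ are independent Wiener processes of dimensions $d$ and $M$. Actions lie in a compact metric space $\mathbb U$, and $c(x,u)$ is the running cost.

**Assumption 1.** The functions $b,\sigma,g,c$ are bounded, jointly continuous, and Lipschitz in $x$ uniformly in $u$. Moreover, $\sigma\sigma^\top\ge\nu I$ for some $\nu>0$.

**Assumption 2.** The functions $b,\sigma,g,c$ have $x$-derivatives of all orders, each bounded uniformly in $(x,u)$.

Assumption 1 is always in force. We call the model *smooth* if Assumption 2 also holds.

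### 2.1 Admissible policies

We use wide-sense admissible policies [5], with an explicit random seed. A policy $\gamma$ is a law $\Pi$ for $\omega=(\omega_0,Y,m)$. Here $\omega_0\in[0,1]$ is the seed and $m_t\in\mathcal P(\mathbb U)$ is a relaxed control. Let $\mathcal Y_t$ be generated by $\omega_0$ and the restrictions of $Y,m$ to $[0,t]$. We require $Y$ to be a $(\mathcal Y_t)$-Wiener process under $\Pi$, and we take $m$ progressively measurable. Write $b(x,m_t)=\int b(x,u)\,m_t(du)$, and similarly for $c$.

Under the reference measure, $\omega$, $X_0$ and $W$ are independent, and $X$ solves the state equation with control $m$. On $[0,T]$, the physical measure has density
$$G_T=\exp\Big(\int_0^Tg(X_t)\cdot dY_t-\frac12\int_0^T|g(X_t)|^2dt\Big).$$
We denote its expectation by $E^\gamma$. The average cost and its optimal value are
$$J(\gamma)=\limsup_{T\to\infty}\frac1T\int_0^TE^\gamma c(X_t,m_t)\,dt,\qquad J^*=\inf_\gamma J(\gamma).$$

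### 2.2 The Euler–Maruyama POMDP

A *mesh* is a sequence $0=t_0<t_1<\cdots\to\infty$ whose steps $h_k=t_{k+1}-t_k$ are nonincreasing, with $h_0\le1$. Put $h(t)=h_k$ on $[t_k,t_{k+1})$. Then $\int h=\sum h_k^2$ and $\int h^2=\sum h_k^3$.

A *sampled policy* applies the action $U_k=\gamma_k(\omega_0,Y_{t_0},\dots,Y_{t_k})$ on $[t_k,t_{k+1})$. It can also be run on the POMDP
$$\begin{aligned}\bar X_{k+1}&=\bar X_k+h_kb(\bar X_k,U_k)+\sigma(\bar X_k)(W_{t_{k+1}}-W_{t_k}),\qquad \bar X_0=X_0,\\ Y_{t_{k+1}}&=Y_{t_k}+h_kg(\bar X_k)+B_{t_{k+1}}-B_{t_k}.\end{aligned}\tag{2}$$
We write $\bar E$ for expectation in this model. The expected stage costs in the two models are
$$c_k(\gamma)=\frac1{h_k}\int_{t_k}^{t_{k+1}}E^\gamma c(X_t,m_t)\,dt,\qquad \bar c_k(\gamma)=\bar E^\gamma c(\bar X_k,U_k).$$
Let $\bar J(\gamma)=\limsup_Nt_N^{-1}\sum_{k<N}h_k\bar c_k(\gamma)$, and let $\bar J^*$ be its infimum over sampled policies. The infimum need not be attained, so we work with $\delta$-optimal policies.

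## 3. Main Results

For $1\le N\le\infty$, set
$$\varepsilon_N=\begin{cases}\big(h_0+\sum_{k<N}h_k^2\big)^{1/2}&\text{under Assumption 1 alone},\\[2pt] h_0+\big(\sum_{k<N}h_k^3\big)^{1/2}&\text{for a smooth model}.\end{cases}$$
In the upper bounds, $C$ depends only on the dimensions and on the bounds in the assumptions.

**Theorem 1.** *For every mesh and initial law, the following hold.*

*(a) For every sampled policy $\gamma$ and every $k$,*
$$|\bar c_k(\gamma)-c_k(\gamma)|\le C\varepsilon_{k+1}.$$
*Moreover, the laws of the whole sequence $(Y_{t_k},U_k)_{k\ge0}$ in (1) and (2) differ by at most $C\varepsilon_\infty$ in total variation.*

*(b) For every wide-sense admissible $\gamma$, there is a sampled policy $\gamma'$ such that, for every $k$,*
$$|\bar c_{k+1}(\gamma')-c_k(\gamma)|\le C\varepsilon_{k+1}.$$

**Corollary 1.** *We have $|\bar J^*-J^*|\le C\varepsilon_\infty$. Every sampled policy with $\bar J(\gamma)\le\bar J^*+\delta$ satisfies*
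$$J(\gamma)\le J^*+\delta+C\varepsilon_\infty.$$

*Proof.* Part (a) gives $|J-\bar J|\le C\varepsilon_\infty$ on sampled policies, and hence $J^*\le\bar J^*+C\varepsilon_\infty$. Since the steps are nonincreasing, part (b) gives
$$\Big|\sum_{k<N}h_k\bar c_k(\gamma')-\sum_{k<N}h_kc_k(\gamma)\Big|\le Ct_N\varepsilon_N+2h_0\|c\|_\infty.$$
Thus $\bar J^*\le J^*+C\varepsilon_\infty$. Both claims follow. ∎

**Remark 1.** The same proof applies to the cost averaged over $[0,T]$, where $T=t_N\ge1$, with $\varepsilon_N$ in place of $\varepsilon_\infty$. For a smooth model and a constant step $h$, the loss per unit time is therefore at most $\delta+Ch\sqrt T$.

**Theorem 2.** *Let $p:[0,\infty)\to(0,1]$ be nonincreasing, with $\int_0^\infty p^2=\infty$. There is a smooth model with $d=3$, $M=2$, $\sigma=I$ and $0\le c\le1$ that has the following properties.*

*(a) For every $\delta>0$, there is an initial state from which $J^*\le\delta$.*

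*(b) From every initial state, $J(\gamma)=1$ for every sampled policy on every mesh with $\inf_th(t)/p(t)>0$. This remains true if $U_k$ may depend on the whole path $Y_{[0,t_k]}$.*

Taking $p\equiv1$ gives a single model for which every constant step fails.

**Corollary 2.** *Let $p:[0,\infty)\to(0,1]$ be nonincreasing. For $h\in(0,1]$, consider the mesh defined by $h_k=h\,p(t_k)$. The following are equivalent.*

1. *$\int_0^\infty p(t)^2dt<\infty$.*
2. *For every smooth model and initial law, all $\delta$-optimal policies of (2) satisfy $J(\gamma)\le J^*+\delta+O(h)$ as $h\to0$.*
3. *For every smooth model and initial law, the infimum of $J$ over sampled policies tends to $J^*$ as $h\to0$.*

*Proof.* Since $p$ is positive and nonincreasing, $t_k\to\infty$. For $k\ge1$,
$$p(t_k)^2h_k\le p(t_k)^2h_{k-1}\le\int_{t_{k-1}}^{t_k}p^2.$$
Hence $\sum h_k^3\le h^2(1+\int p^2)$, and Corollary 1 shows that 1 implies 2. Clearly 2 implies 3. Finally $h(t)\ge h\,p(t)$, so Theorem 2 shows that 3 implies 1. ∎

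## 4. Comparison of the Diffusion with Its Euler–Maruyama Model

### 4.1 Running a continuous-time policy on sampled data

Fix a policy $\gamma$ with law $\Pi$. In model (2), the controller builds a virtual path $\omega$ as follows. It first draws the seed. After receiving $Y_{t_{k+1}}-Y_{t_k}$, it extends $\omega$ to $[0,t_{k+1}]$ by sampling from $\Pi$ conditioned on $\mathcal Y_{t_k}$ and on this increment.

Under $\Pi$, the increment has law $\mathcal N(0,h_kI)$ and is independent of $\mathcal Y_{t_k}$. Therefore, given the entire past of (2), the new piece of $\omega$ has law $\Pi(\cdot\mid\mathcal Y_{t_k})$ tilted by
$$\exp\Big(g(\bar X_k)\cdot(Y_{t_{k+1}}-Y_{t_k})-\tfrac12h_k|g(\bar X_k)|^2\Big).\tag{3}$$
It is independent of the new piece of $W$. In particular, $\Pi$-null sets can be ignored on finite horizons.

Put $\bar m_k=h_k^{-1}\int_{t_k}^{t_{k+1}}m_t\,dt$. We treat two cases together.

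* **Case (a).** The policy $\gamma$ is sampled, and its actions are applied. Set $\tilde X_k=\bar X_k$.
* **Case (b).** The policy $\gamma$ is arbitrary. Fix $U_0$, and draw $U_{k+1}$ from $\bar m_k$. All draws can be made from one enlarged seed, so this defines a sampled policy $\gamma'$. Set $\tilde X_k=\bar X_k+h_kb(\bar X_k,U_k)$. This shift compensates for the delay of one step.

**Proposition 1.** *Let $T=t_N$. Let $F(x,\omega)$ be $\mathcal B(\mathbb R^d)\otimes\mathcal Y_T$-measurable, bounded by $1$ and $1$-Lipschitz in $x$. In the smooth case, suppose also that each $x$-derivative of $F$ is bounded. Then, in both cases (a) and (b),*
$$|\bar EF(\bar X_N,\omega)-E^\gamma F(X_T,\omega)|\le C\varepsilon_N.$$
*In the smooth case, $C$ also depends on $\sup_\omega\|F(\cdot,\omega)\|_{C^8}$.*

*Proof of Theorem 1 from Proposition 1.* Take $N=k+1$, and apply the proposition to a constant multiple of $c(x,\bar m_k)$. For $t\in[t_k,t_{k+1}]$,
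$$|E^\gamma c(X_{t_{k+1}},m_t)-E^\gamma c(X_t,m_t)|\le C\sqrt{h_k}.$$
In the smooth case, Itô's formula conditional on the past at time $t$ improves this to $Ch_k$. Thus $E^\gamma c(X_{t_{k+1}},\bar m_k)$ is within $C\varepsilon_{k+1}$ of $c_k(\gamma)$.

In case (a), the same estimate compares $\bar Ec(\bar X_{k+1},U_k)$ with $\bar c_k(\gamma)$. In case (b), $\bar Ec(\bar X_{k+1},\bar m_k)$ equals $\bar c_{k+1}(\gamma')$.

For the total variation bound, let $F$ be the indicator of an event of $(Y_{t_k},U_k)_{k\le N}$, and let $N\to\infty$. ∎

To prove the proposition, we isolate one step. Condition on the past at $t_k$, and shift time and the noise paths so that the step is $[0,h]$, with $h=h_k$. Write $x=\tilde X_k$ and $x'=\bar X_k$, and let $E_0$ be the conditional expectation. Under $E_0$:

* $B_s=Y_s-g(x')s$ is a Wiener process in the filtration of $\omega$;
* $W$ is a Wiener process independent of $\omega$;
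* the action $U$, equal to $U_k$ in case (a) and $U_{k+1}$ in case (b), has law $\bar m_k$ given $(\omega,W)$.

Let $z=x$ in case (a) and $z=x+\sigma(x')W_h$ in case (b), and define
$$\hat X=x+\sigma(x')W_h+hb(z,U).$$
By (2),
$$|x-x'|\le Ch,\qquad|\tilde X_{k+1}-\hat X|\le Cd_k,\qquad\text{where } d_k=h_k-h_{k+1}.\tag{4}$$
Note that $\sum_kd_k\le h_0$.

### 4.2 Lipschitz data

*Proof of Proposition 1 under Assumption 1.* Fix $L>0$, to be chosen below. We may assume $Lh_0\le1$, since otherwise the bound is trivial. On the probability space of (2), define $X'$ by $X'_0=X_0$ and
$$dX'_t=\big(b(X'_t,m_t)-LD_k\big)dt+\sigma(X'_t)\,dW_t\quad\text{on }[t_k,t_{k+1}],\qquad D_k=X'_{t_k}-\tilde X_k.$$
During step $k$, we have $E_0|X'_s-x|^2\le C(|D_k|^2+h)$, with $C$ independent of $L$. Also
$$X'_h-\hat X=(1-Lh)D_k+\Big[\int_0^hb(X'_s,m_s)\,ds-hb(z,U)\Big]+\int_0^h\big(\sigma(X'_s)-\sigma(x')\big)dW_s.$$
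The bracket is bounded by $Ch$, and its mean has norm at most $Ch(|D_k|+\sqrt h)$. The last integral has mean zero and second moment at most $Ch(|D_k|^2+h)$. Hence
$$E_0|X'_h-\hat X|^2\le(1-Lh+C_0h)|D_k|^2+C_0h^2,$$
with $C_0$ independent of $L$.

Choose $L=C_0+1$ and put $a_k=\bar E|D_k|^2$. By (4), Young's inequality and $(1+d_k)(1-h_k)\le1-h_{k+1}$,
$$a_{k+1}\le(1-h_{k+1})a_k+C(h_k^2+d_k).$$
Since $a_0\le Ch_0^2$, summation gives $\max_{k\le N}a_k+\sum_{k<N}h_{k+1}a_k\le C\varepsilon_N^2$. Using $\sum d_k\le1$, we obtain
$$a_N+\sum_{k<N}h_ka_k\le C\varepsilon_N^2.\tag{5}$$

Now apply Girsanov's theorem to remove the drift $-LD_k$ from $X'$, and to change the drift of $Y$ from $g(\bar X_k)$ to $g(X'_t)$. The integrands are bounded on each step given the past, so this defines a probability measure.

Under the new measure, $(X',\omega)$ has the law of $(X,\omega)$ under $\gamma$. To see this, perform the change in three stages:

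1. Removing the tilts (3) gives $\omega$ the law $\Pi$, independently of $(X_0,W)$.
2. The shift of $W$ has a martingale density conditionally on $(\omega,X_0)$. The shifted Wiener process is thus again independent of $(\omega,X_0)$, whose law is unchanged.
3. The remaining factor is $G_T$, evaluated along $X'$.

The relative entropy of the original measure with respect to the new one is
$$\frac12\sum_{k<N}\bar E\int_{t_k}^{t_{k+1}}\Big(|L\sigma(X'_t)^{-1}D_k|^2+|g(X'_t)-g(\bar X_k)|^2\Big)dt\le C\sum_{k<N}h_k(a_k+h_k)\le C\varepsilon_N^2.$$
Pinsker's inequality gives $|\bar EF(X'_T,\omega)-E^\gamma F(X_T,\omega)|\le C\varepsilon_N$. Finally, $\bar E|X'_T-\bar X_N|\le C\varepsilon_N$ by (4) and (5). ∎

### 4.3 One-step regularity estimates

For the rest of this section the model is smooth. On the step $[0,h]$, let $X$ solve the state equation from $x$ with control $m$, and put
$$R=\exp\Big(\int_0^h\big(g(X_s)-g(x')\big)\cdot dB_s-\frac12\int_0^h|g(X_s)-g(x')|^2ds\Big).$$
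Consider functions $\varphi(\cdot,\omega)$ that are smooth in the state and only measurable in $\omega$. Define
$$P\varphi=E_0[R\,\varphi(X_h,\omega)],\qquad Q\varphi=E_0\,\varphi(\hat X,\omega).$$
The product of $R$ and (3) is $G_h$. Thus $P\varphi$ is the exact one-step expectation for the diffusion. It is a function of $x$ that does not depend on $x'$.

Write $\|\cdot\|$ and $\operatorname{sd}$ for the $L^2$ norm and standard deviation under $E_0$. Put $\varphi_j(\omega)=\nabla^j\varphi(x,\omega)$. All $C^n$ norms include a supremum over $\omega$.

**Lemma 1.**
$$|Q\varphi-P\varphi|\le Ch^{3/2}(\operatorname{sd}\varphi_0+\operatorname{sd}\varphi_1)+Ch^2\sum_{j=1}^3\|\varphi_j\|+Ch^3\|\varphi\|_{C^6}.$$

*Proof.* Here $O(h^a)$ denotes a variable whose $L^r$ norm is at most $C_rh^a$ for every finite $r$. For the state increments, these bounds also hold conditionally on $\omega$, uniformly in $\omega$.

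Let $\xi=X_h-x$, $\hat\xi=\hat X-x$ and $\zeta=\sigma(x)W_h$. Taylor's formula and the Burkholder–Davis–Gundy inequality give
$$\xi=\zeta+\eta+O(h^{3/2}),\qquad\hat\xi=\zeta+\hat\eta+O(h^{3/2}),\tag{6}$$
where
$$\eta=\int_0^hb(x,m_s)\,ds+\int_0^hD\sigma(x)[\sigma(x)W_s]\,dW_s,\qquad\hat\eta=hb(x,U).$$
Both $\eta$ and $\hat\eta$ are $O(h)$, and both are even under $W\mapsto-W$. Similarly,
$$R-1=\int_0^h\big(Dg(x)\sigma(x)W_s\big)\cdot dB_s+O(h^{3/2})=O(h).\tag{7}$$
Terms that are odd in $W$ have mean zero given $\omega$. We use this to estimate $\mu_j=E_0[R\,\xi^{\otimes j}-\hat\xi^{\otimes j}\mid\omega]$.

For $j=0$, the integral in (7) is odd. Hence $\|\mu_0\|\le Ch^{3/2}$. Also $E_0\mu_0=0$.

For $j=1$, note that given $\omega$, both $X_s-x$ and $z-x$ have mean and second moment of order $h$. By Taylor's formula, $E_0[\xi\mid\omega]$ and $E_0[\hat\xi\mid\omega]$ both equal $\int_0^hb(x,m_s)ds+O(h^2)$. Thus
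$$\mu_1=E_0[(R-1)\zeta\mid\omega]+O(h^2).$$
Since $E_0[R\mid W]=1$, we get $\|\mu_1\|\le Ch^{3/2}$ and $|E_0\mu_1|\le Ch^2$.

For $j\ge2$, expand $R\,\xi^{\otimes j}$ and $\hat\xi^{\otimes j}$ by (6) and (7). The leading terms $\zeta^{\otimes j}$ cancel. The next terms contain $j-1$ factors $\zeta$ and one factor $\eta$ or $\hat\eta$. They are $O(h^{(j+1)/2})$, and they are odd when $j$ is even. The rest is $O(h^{(j+2)/2})$. Hence
$$\|\mu_2\|+\|\mu_3\|\le Ch^2,\qquad\|\mu_4\|+\|\mu_5\|\le Ch^3.$$

By Taylor's formula, $P\varphi-Q\varphi$ differs from $\sum_{j=0}^5E_0[\varphi_j\cdot\mu_j]/j!$ by at most $Ch^3\|\varphi\|_{C^6}$. Center $\varphi_0$ and $\varphi_1$, and apply the Cauchy–Schwarz inequality. ∎

The next lemma bounds the squared local error by the increment of a single functional. This is what makes the errors add in squares.

**Lemma 2.** *For each $n\ge2$ there are $\lambda,h_*,C>0$, depending only on $n$ and the model, with the following property. Put*
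$$\Phi_n[\varphi]=\sum_{j=0}^n\lambda^j|\nabla^j\varphi|^2.$$
*If $h\le h_*$, $|\varphi|\le1$ and $A=1+\|\varphi\|_{C^{n+6}}$, then*
$$\Phi_n[P\varphi](x)\le P\Phi_n[\varphi]+CA^2h^3.\tag{8}$$
*For $n=2$, moreover,*
$$\frac{|Q\varphi-P\varphi|^2}{Ch^3}\le Q\Phi_2[\varphi]-\Phi_2[P\varphi](x)+CA^2h^3.\tag{9}$$

*Proof.* No constant in this proof depends on $A$. For $0\le j\le n$, put
$$\psi_j=\nabla^j\varphi(X_h,\omega),\qquad\bar\psi_j=P\nabla^j\varphi,\qquad V_j=E_0\big[R\,|\psi_j-\bar\psi_j|^2\big],$$
$$s_j=V_j^{1/2}+Ah^{3/2},\qquad S_j=s_0+\dots+s_j.$$

*Step 1: variances control the next derivative.* By (7), $E_0[(1+R)\mathbf 1_{\{|R-1|>1/2\}}]\le Ch^3$. Splitting on this event gives
$$2^{-1/2}s_j-CAh^{3/2}\le\operatorname{sd}\psi_j\le Cs_j.\tag{10}$$
Expand $\psi_j$ to second order around $x$. By (6) and parity,
$$E_0[\psi_j\otimes W_h\mid\omega]=h\,\varphi_{j+1}\sigma(x)+O(Ah^2).$$
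The left side is unchanged when $\psi_j$ is centered, so its $L^2$ norm is at most $C\sqrt h\operatorname{sd}\psi_j$. Also $|\bar\psi_j-E_0\varphi_j|\le CAh$. Nondegeneracy now gives
$$\sqrt h\,\|\varphi_{j+1}\|\le Cs_j\quad(0\le j\le n),\qquad\sqrt h\,|\bar\psi_j|\le Cs_{j-1}\quad(1\le j\le n).\tag{11}$$

*Step 2: commuting derivatives with $P$.* Under the reference measure, the law of $(\omega,W)$ does not depend on $x$. The processes $X_s$ and $\log G_s$ are infinitely differentiable in $x$ in every $L^r$, and their derivatives have bounded moments [9, Section 2.8]. The chain rule gives
$$\nabla^jP\varphi=\sum_{i=0}^jE_0\big[R\,M_{ji}(h)\psi_i\big].$$
The linear maps $M_{ji}(s)$ are polynomials in the $x$-derivatives of $X_s$ and $\log G_s$ of orders $1,\dots,j$. They satisfy $M_{ji}(0)=\delta_{ji}\mathrm{Id}$.

Under the measure with density $R$, these are Itô processes whose coefficients have bounded moments on $[0,1]$. Under that measure, $M_{ji}(h)-M_{ji}(0)$ therefore has $L^2$ norm at most $C\sqrt h$ and mean of norm at most $Ch$. For $j\ge1$, the mean of $M_{j0}(h)$ is $\nabla^jP1=0$. Splitting each term into a covariance and a product of means, and using (11), we find
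$$|\nabla^jP\varphi-\bar\psi_j|\le C\sqrt h\sum_{i=0}^jV_i^{1/2}+Ch\sum_{i=1}^j|\bar\psi_i|\le C\sqrt h\,S_j.\tag{12}$$

*Step 3: estimates for $Q$ when $n=2$.* For $j=0,1$, Taylor's formula, (10) and (11) give
$$\operatorname{sd}\varphi_j\le\operatorname{sd}\psi_j+C\sqrt h\,\|\varphi_{j+1}\|+Ch\|\varphi_{j+2}\|+CAh^{3/2}\le CS_2.$$
Lemma 1 and (11) then yield
$$|Q\varphi-P\varphi|\le Ch^{3/2}S_2.\tag{13}$$
For $j=1,2$, apply Lemma 1 to the components of $\nabla^j\varphi$:
$$|Q\nabla^j\varphi-\bar\psi_j|\le Ch^{3/2}\big(\|\varphi_j\|+\|\varphi_{j+1}\|\big)+CAh^2\le C\sqrt h\,S_j.\tag{14}$$
Since $\hat\xi-\xi=O(h)$ conditionally on $\omega$, we also have, for $j\le2$,
$$\|\nabla^j\varphi(\hat X,\omega)-\psi_j\|\le Ch\|\varphi_{j+1}\|+CAh^{3/2}\le C\sqrt h\,s_j+CAh^{3/2}.\tag{15}$$

*Step 4: summing over derivatives.* Let $K=P$, or let $K=Q$ and $n=2$. For small $h$,
$$K|\nabla^j\varphi|^2-|K\nabla^j\varphi|^2\ge\tfrac18s_j^2-CA^2h^3.$$
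For $P$ this follows from the definition of $s_j$. For $Q$ it follows from (10) and (15).

For $j\ge1$, (11), (12) and (14) give
$$|K\nabla^j\varphi|^2-|\nabla^jP\varphi|^2\ge-Cs_{j-1}S_j-ChS_j^2.$$
Add the last two inequalities and use Young's inequality. For small $h$ and $j\ge1$,
$$K|\nabla^j\varphi|^2-|\nabla^jP\varphi|^2\ge\tfrac1{16}s_j^2-C\sum_{i<j}s_i^2-CA^2h^3.$$
For $j=0$ the same bound holds with the extra term $-2|K\varphi-P\varphi|$, because $|\varphi|\le1$.

Choose $\lambda\in(0,1)$ with $C\lambda/(1-\lambda)\le1/32$. Multiplying by $\lambda^j$ and summing,
$$K\Phi_n[\varphi]-\Phi_n[P\varphi](x)\ge\frac1{32}\sum_{j=0}^n\lambda^js_j^2-2|K\varphi-P\varphi|-CA^2h^3.$$
For $K=P$ this gives (8). For $K=Q$, (13) bounds $2|Q\varphi-P\varphi|$ by $\frac1{64}\sum\lambda^js_j^2+Ch^3$. The remaining $\frac1{64}\sum\lambda^js_j^2$ is at least $|Q\varphi-P\varphi|^2/(Ch^3)$, again by (13). This proves (9). ∎

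### 4.4 Smooth data

*Proof of Proposition 1 for a smooth model.* For $t\le T$, start the state at $x$ and the likelihood at $1$ at time $t$, and set
$$f_t(x,\omega)=E_{\rm ref}\big[G_T^{t,x}F(X_T^{t,x},\omega)\mid\mathcal Y_t\big],$$
using a regular conditional law of $\omega$. Then $|f_t|\le1$. The flow property gives $f_t=Pf_{t+h}$, where $P$ is the exact operator on $[t,t+h]$. Also $\bar Ef_0(X_0,\omega)=E^\gamma F(X_T,\omega)$.

We first bound the derivatives of $f_t$ independently of $T$. The moment bounds for derivatives of the flow give $1+\|f_t\|_{C^{14}}\le A_T$ for all $t\le T$, for some finite $A_T$. Apply (8) with $n=8$ and $x'=x$ on a partition of $[t,T]$ into $l$ equal intervals. For large $l$,
$$\Phi_8[f_t]\le\sup\Phi_8[F]+CA_T^2\,l\,(T/l)^3.$$
Letting $l\to\infty$ gives
$$\|f_t\|_{C^8}\le C\|F\|_{C^8},\tag{16}$$
with $C$ independent of $t$, $T$ and $\gamma$.

We may assume $\varepsilon_N\le1$ and $h_0\le h_*$, since otherwise the proposition is trivial. By (16), the functions $f_{t_k}$ and $\Psi_k=\Phi_2[f_{t_k}]$ are uniformly bounded and uniformly Lipschitz in $x$.

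Let $\delta_k=(Q-P)f_{t_{k+1}}$ be the local error at step $k$. Take expectations in (9), and replace $\hat X$ by $\tilde X_{k+1}$ using (4). The sum telescopes:
$$\frac1C\sum_{k<N}\frac{\bar E\delta_k^2}{h_k^3}\le\bar E\Psi_N(\tilde X_N,\omega)-\bar E\Psi_0(\tilde X_0,\omega)+C\sum_{k<N}(d_k+h_k^3)\le C.$$
Telescoping $f$ in the same way and applying the Cauchy–Schwarz inequality,
$$|\bar EF(\tilde X_N,\omega)-\bar Ef_0(\tilde X_0,\omega)|\le\sum_{k<N}\big(\bar E|\delta_k|+Cd_k\big)\le C\Big(\sum_{k<N}h_k^3\Big)^{1/2}+Ch_0.$$
Replacing $\tilde X_0,\tilde X_N$ by $X_0,\bar X_N$ costs at most $Ch_0$. ∎

## 5. Failure of Sampled Policies without Square Integrability

The example has two parts. The first is a tracking problem in which sampling loses reward at a rate of order $h(t)$. The second is a weakly unstable coordinate that turns the accumulated loss into a permanent cost.

### 5.1 A tracking problem

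Let $\Theta$ be a one-dimensional Brownian motion, and put $e(\theta)=(\cos\theta,\sin\theta)$. The observation is
$$dY_t=\kappa\,e(\Theta_t)\,dt+dB_t,$$
where $\kappa>0$ is a small constant with $\kappa^2\le1/8$. The action set is the closed unit disc in $\mathbb R^2$.

Let $\mathcal F_t=\sigma(\omega_0,Y_{[0,t]})$ and $\mathcal G_t=\mathcal F_t\vee\sigma(\Theta_{[0,t]})$. Let $\pi_t$ be the conditional law of $\Theta_t$ modulo $2\pi$ given $\mathcal F_t$, and put $q_t=\pi_t(e)$. For an $(\mathcal F_t)$-progressive control $U$ and a constant $\rho$,
$$2U_t\cdot e(\Theta_t)-|U_t|^2-\rho=r_t-|U_t-q_t|^2,\tag{17}$$
where
$$r_t=2U_t\cdot\big(e(\Theta_t)-q_t\big)+|q_t|^2-\rho.$$

**Lemma 3.** *For sufficiently small $\kappa$, there is $\rho\in[0,1]$ with the following property. For every such control and every deterministic, bounded, nonincreasing $v\in L^2(0,\infty)$, the integral $\int_0^tv(s)r_s\,ds$ converges almost surely as $t\to\infty$.*

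*Proof.* Let $\pi_t^{s,\mu}$ be the filter started from $\mu$ at time $s$ and driven by $Y$. Put $e_k(\theta)=\exp(ik\theta)$ and $\Gamma_k(\pi)=\pi(e\,e_k)-\pi(e)\pi(e_k)$. The Kushner–Stratonovich equation [1, Chapter 3] reads
$$d\pi(e_k)=-\tfrac12k^2\pi(e_k)\,dt+\kappa\,\Gamma_k(\pi)\cdot\big(dB_t+\kappa(e(\Theta_t)-\pi(e))\,dt\big).$$
For two filters, put $\alpha_k=(\pi-\pi')(e_k)$. Then $\alpha_0=0$, $|\Gamma_k|\le2$, and
$$|\Gamma_k(\pi)-\Gamma_k(\pi')|\le C\big(|\alpha_{k-1}|+|\alpha_k|+|\alpha_{k+1}|+|\alpha_1|\big).$$
By Itô's formula, the drift of $\sum_{k\in\mathbb Z}2^{-|k|}|\alpha_k|^2$ is at most $(-1+C\kappa^2)$ times this sum, with $C$ absolute. Choose $\kappa$ with $C\kappa^2\le1/2$. For $\mathcal G_s$-measurable $\mu,\mu'$, we obtain
$$E\big[|\pi_t^{s,\mu}(e)-\pi_t^{s,\mu'}(e)|\mid\mathcal G_s\big]\le C\exp(-(t-s)/4).\tag{18}$$

We have $E[e(\Theta_t)\mid\mathcal G_s\vee\mathcal F_t]=\pi_t^{s,\delta_{\Theta_s}}(e)$ and $q_t=\pi_t^{s,\pi_s}(e)$. So (18) bounds the conditional mean of the first term of $r_t$.

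For the second term, start a filter from the uniform law at time $s$. By rotation invariance, $E[|\pi_t^{s,\rm unif}(e)|^2\mid\mathcal G_s]$ is a deterministic number $\rho(t-s)$. By (18),
$$\big|E[|q_t|^2\mid\mathcal G_s]-\rho(t-s)\big|\le C\exp(-(t-s)/4).$$
Taking expectations gives $\big|E|q_t|^2-\rho(a)\big|\le C\exp(-a/4)$ whenever $t\ge a$. Hence $\rho(a)$ converges at this rate to a limit, which we take as $\rho$. Consequently,
$$|E[r_t\mid\mathcal G_s]|\le C\exp(-(t-s)/4).$$

Put $I_t=\int_0^tv(s)r_s\,ds$. Since $r$ is bounded, the last estimate gives $E|I_t-I_s|^2\le C\int_s^tv^2$. Thus $I_t$ has an $L^2$ limit $I_\infty$. The same estimate gives $|E[I_\infty\mid\mathcal G_t]-I_t|\le Cv(t)\to0$. Martingale convergence yields almost sure convergence along the integers. The bound $|I_t-I_{\lfloor t\rfloor}|\le Cv(\lfloor t\rfloor)$ completes the proof. ∎

**Lemma 4.** *Suppose $h(t)\ge\epsilon p(t)$ for some $\epsilon>0$. Suppose the control equals an $\mathcal F_{t_k}$-measurable $U_k$ on each $[t_k,t_{k+1})$. If $v$ is deterministic, positive, bounded and nonincreasing, with $\int vp=\infty$, then*
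$$\int_0^\infty v(t)|U_t-q_t|^2dt=\infty\quad\text{almost surely}.$$

*Proof.* Let $\Sigma_t$ be the covariance matrix of $e$ under $\pi_t$, and let $\hat B$ be the innovation Wiener process. Then, with the Frobenius norm,
$$dq_t=-\tfrac12q_t\,dt+\kappa\Sigma_t\,d\hat B_t,\qquad\tfrac12(1-|q_t|^2)^2\le|\Sigma_t|^2\le1.$$
For $s\ge n+1$, Itô's formula gives $E[|q_s|^2\mid\mathcal F_n]\le\exp(-1)+\kappa^2\le1/2$. Hence $E[|\Sigma_s|^2\mid\mathcal F_n]\ge1/8$.

Let $t\in[t_k,t_{k+1})$, with $t_k\ge n+1$. The stochastic integral after $t_k$ is orthogonal to $\mathcal F_{t_k}$, so
$$E[|U_k-q_t|^2\mid\mathcal F_n]\ge\kappa^2\int_{t_k}^t\exp(s-t)\,E[|\Sigma_s|^2\mid\mathcal F_n]\,ds\ge\frac{\kappa^2}{24}(t-t_k).$$
The steps contained in $[n+1,n+4]$ have total length at least $1$. Each has length at least $\epsilon p(n+4)$. Therefore
$$E\Big[\int_n^{n+4}v|U-q|^2dt\ \Big|\ \mathcal F_n\Big]\ge\frac{\kappa^2\epsilon}{48}\,v(n+4)\,p(n+4).$$
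These lower bounds have infinite sum over $n=0,4,8,\dots$. A series of uniformly bounded nonnegative adapted variables diverges almost surely if the series of their conditional means does [6, Corollary 2.3]. This proves the lemma. ∎

### 5.2 Proof of Theorem 2

*Step 1: a weight.* Put
$$y(s)=\frac{p(s)}{1+\int_0^sp^2},\qquad w(t)=\int_0^\infty\frac{y(s)}{1+s+t}\,ds.$$
Then $\int y^2\le1$ and $\int y\ge\int yp=\infty$. Hilbert's integral inequality gives $w\in L^2(0,\infty)$. Monotone convergence gives $(1+t)w(t)\to\infty$. Since $p$ is nonincreasing,
$$\int_0^\infty wp\ge\int_0^\infty y(s)p(s)\frac s{1+2s}\,ds=\infty.$$

Let $\Lambda=-w'/w$. Differentiating under the integral gives, for $t\ge0$,
$$0<\Lambda(t)\le\frac1{1+t},\qquad|\Lambda'(t)|\le\frac3{(1+t)^2},\qquad|\Lambda^{(j)}|\le C_j\Lambda.\tag{19}$$
Extend $\Lambda$ to a smooth positive function on $\mathbb R$ that is constant on $(-\infty,-1]$. The last bound in (19) then holds on all of $\mathbb R$.

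*Step 2: the model.* Choose a smooth compactly supported $\chi$ with $\chi(s)=s$ on $[0,1]$ and $\chi(s)\le s$ for $s\ge0$. Choose a smooth $\vartheta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Put
$$\beta(a,z)=\vartheta(z)\,\chi(\Lambda(a)z)-2(1-\vartheta(z)).$$
By (19), every derivative of $\beta$ is bounded. The state is $(\Theta,H,Z)$, where
$$\begin{aligned}d\Theta_t&=dW^1_t,\qquad dH_t=dt+dW^2_t,\\ dZ_t&=\big(\beta(H_t,Z_t)+2U_t\cdot e(\Theta_t)-|U_t|^2-\rho\big)dt+dW^3_t.\end{aligned}$$
The observation is that of Section 5.1, and the cost is $c=1-\vartheta(z)$. This model is smooth. For $Z\le-1$, the drift of $Z$ is at most $-1$.

Consider any $(\mathcal F_t)$-progressive control, and put
$$v(t)=\exp\Big(-\int_0^t\Lambda(H_s)\,ds\Big).$$
Almost surely $|H_s-s|\le s^{2/3}$ for large $s$. By (19), $\Lambda(H_s)-\Lambda(s)$ is integrable, so $v/w$ has a positive finite limit. Hence, almost surely,
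$$v\in L^2,\qquad\int vp=\infty,\qquad\Lambda(H_t)/v(t)\to0.$$

The process $H$ is independent of $(\omega_0,\Theta,Y,W^3)$. We may therefore condition on $H$ and use Lemmas 3 and 4 with this $v$. In particular,
$$N_t=\int_0^tv(s)\,(r_s\,ds+dW^3_s)$$
converges almost surely. By (17),
$$d(vZ)=v\big(\beta(H,Z)-\Lambda(H)Z\big)dt+dN-v|U-q|^2dt.\tag{20}$$

*Step 3: proof of (a).* Use the control $U=q$. There is a finite random time $T_0$ such that $|N_t-N_{T_0}|\le1$ and $3\Lambda(H_t)\le v(t)$ for all $t\ge T_0$. For these $t$, set
$$Z'_t=\frac{2+N_t-N_{T_0}}{v(t)}.$$
Then $Z'>0$ and $\Lambda(H)Z'\le1$, so $\beta(H,Z')=\Lambda(H)Z'$. By (20), $Z'$ solves the equation for $Z$ after $T_0$.

After subtracting $W^3$, that equation is pathwise a scalar ordinary differential equation with a Lipschitz right side. Its solutions cannot cross. Neither $T_0$ nor $Z'$ depends on $Z_0$. Since the drift is bounded, $Z_{T_0}\to\infty$ as $Z_0\to\infty$.

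Hence the probability that $Z_t>0$ for all large $t$ tends to $1$ as $Z_0\to\infty$. The cost eventually vanishes on that event, so $J^*\to0$.

*Step 4: proof of (b).* Take a policy as in (b). If $Z_t\ge0$ for all large $t$, the first term on the right of (20) is eventually nonpositive. Lemma 4 and the convergence of $N$ then force $vZ\to-\infty$, a contradiction. Thus every stopping time $\tau_n=\inf\{t\ge n:Z_t\le0\}$ is almost surely finite.

Let $K_0$ bound the drift of $Z$. Given the past at $\tau_n$, there is a fixed probability $p_0>0$ that
$$W^3_{\tau_n+1}-W^3_{\tau_n}\le-K_0-2\quad\text{and}\quad\sup_{s\ge0}\big(W^3_{\tau_n+1+s}-W^3_{\tau_n+1}-s\big)<1.$$
On this event $Z_{\tau_n+1}\le-2$, and $Z$ never returns to $-1$.

Let $\mathcal E=\{Z_t\le-1\text{ for all large }t\}$. Its conditional probability at every $\tau_n$ is at least $p_0$. By Lévy's zero–one law these conditional probabilities converge to $\mathbf 1_{\mathcal E}$, so $\mathcal E$ has probability one. The cost eventually equals $1$, and $J(\gamma)=1$. ∎

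## 6. Near Optimality of Quantized Models

**Corollary 3.** *Fix a mesh, an initial law and $\eta>0$. There is a POMDP with finite state, action and observation sets at each stage, the sets depending on the stage, with the following property. Each of its $\delta$-optimal average cost policies, applied to (1) with quantized observation increments, satisfies*
$$J(\gamma)\le J^*+\delta+\eta+C\varepsilon_\infty.$$

*Proof.* Put $\eta_k=2^{-k}\eta$. Since the coefficients are bounded, there are closed balls $K_k$ that contain $\bar X_k$ with probability at least $1-\eta_k$ under every policy.

The one-step law in (2) is a nondegenerate Gaussian, so it is uniformly continuous in total variation on $K_k\times\mathbb U$. Choose finite quantizers of the state and the action that change this law, and $c$, by at most $\eta_k$ on that set.

Next choose a finite partition of $\mathbb R^M$. Consider replacing an observation increment by a fresh draw from $\mathcal N(0,h_kI)$ conditioned on the cell of that increment. Since $g$ is bounded, the partition can be chosen so that this changes $\mathcal N(h_kg(x),h_kI)$ by at most $\eta_k$ in total variation, for all $x$.

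The finite model applies (2) at the quantized state and action, quantizes the next state, and reports the cell of the increment. Each of its policies can be run on (2). Conversely, it can imitate any sampled policy by redrawing increments within their cells and quantizing the actions.

In either direction, use maximal couplings successively. Outside an event of probability at most $C\sum_k\eta_k$, they keep the policy's inputs equal and the finite state equal to the quantized state of (2) at all stages. The expected stage costs thus differ by at most $C\eta$, uniformly in $k$. A $\delta$-optimal policy of the finite model is therefore $(\delta+C\eta)$-optimal for (2). Apply Corollary 1 and rescale $\eta$. ∎

## 7. Conclusion

For bounded smooth nondegenerate models, steps $h\,p(t)$ with $p$ nonincreasing give average cost near optimality throughout the class exactly when $p$ is square integrable. In that case the Euler–Maruyama POMDP has loss $O(h)$. Otherwise there is a model for which every sampled policy fails.

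Under the Lipschitz hypotheses of [4], integrable profiles $p$ suffice, and profiles outside $L^2$ fail in general. The range $p\in L^2\setminus L^1$ remains open for Lipschitz data. The example in Theorem 2 depends on $p$ and is transient, so it does not exclude constant steps for stable systems. The models in Corollary 3 may grow with the stage, and we claim no bound on their size.
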